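# Unequal Turning Headways Can Cut the Capacity of a Network of n FIFO Signal-Free Intersections by a Factor of Order n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized controllers for Connected Automated Vehicles (CAVs) often use a First-In-First-Out (FIFO) crossing order and slow vehicles in turns for comfort. We study networks of such intersections with fixed routes and unlimited queue storage. Suppose that the headways of left-turning and right-turning streams differ by any amount. For every large even $n$, we construct a network of $n$ identical intersections, with independent Poisson demand and a flow of order $1/n$ per intersection, in which the number of vehicles tends to infinity almost surely. The order $1/n$ is the smallest possible, and a timetable carries a flow independent of $n$ on the same network. The trips in this example are long and revisit intersections. The same divergence occurs with shortest routes on a larger one-way toroidal grid, provided that origins on a common diagonal release vehicles simultaneously. For ordinary FIFO queueing networks, it follows that any two unequal deterministic service times permit instability with all $n$ loads below $2/n$, whereas loads below $1/n$ are always stable.

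## I. Introduction

A main argument for removing traffic lights is that automated vehicles could use an intersection more efficiently without them. Reservation systems [1] and slot-based control [2] promise higher capacity and lower delay. A city, however, benefits only if these gains survive when intersections are connected, so that each one shapes the traffic arriving at the next.

Capacity has mostly been analyzed for one intersection at a time. Miculescu and Karaman [3] obtain guarantees from polling systems, and Dai and Jin [4] use a Markovian queueing model. Decentralized optimal trajectories are derived in [5] for one intersection and in [6] for several adjacent ones.

Zhang and Cassandras [7] add left and right turns to the framework of [5]. Their vehicles leave the intersection in order of arrival, with speeds and separations that depend on the turn. They leave the coupling between intersections for future work. The basic question about this coupling is whether a network remains stable when every intersection, taken alone, has ample spare capacity.

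Queueing theory gives answers at two extremes. Bramson [8] proved that a FIFO network with Poisson arrivals is stable at all loads below one if the customers at each station share the same mean service time. When service times differ greatly, FIFO networks can be unstable [9], [10]. This can happen at arbitrarily small loads, in examples whose ratio of service times grows without bound [11]. Small-load instability is also known when an adversary controls the arrivals [12], [13]. Road traffic lies between these cases: its demand is not adversarial, and a turn changes the headway by a modest factor. To our knowledge, it was not known whether a bounded ratio, or even a ratio close to one, guarantees some stable load independent of the size of the network.

We show that it does not, and we find the order of the worst case. With any difference between the two turning headways, $n$ intersections can be unstable when their *combined* flow in the slower turn only slightly exceeds the capacity of *one* turning lane. A combined flow below a fixed constant is always stable. The result allows arbitrary nonnegative separations between different movements.

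As in [11], instability takes the form of a cluster that moves along the route and collects later arrivals. In [11], nearly instantaneous services gather the cluster together. Here, vehicles alternate left and right turns, which preserves their cyclic order. The difference in headways keeps the queue at the faster turn short, and this lets late vehicles catch up.

Section II describes the model. Section III shows that a large cluster persists and grows under steady demand. Section IV derives the instability theorem and the matching stability bounds, and Section V concludes.

## II. The Network Model

### A. Turns and Crossing Times

Number the vehicles at an intersection in order of arrival. Vehicle $i$ arrives at time $t_i^0$ and makes a movement $m_i$, consisting of an approach and a turn. It leaves at

$$
t_i^f=\max\Big\{t_i^0+T(m_i),\ \max_{k<i}\big[t_k^f+H(m_k,m_i)\big]\Big\}. \tag{1}
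$$

Here $T>0$ is the free traversal time and $H\ge0$ is a table of separations. Since $H\ge 0$, vehicles leave in FIFO order. The *headway* $H(m,m)$ is positive and equals $h_L$, $h_S$ or $h_R$ for a left, straight or right movement. Let $c$ be the largest value of $T$ and $H$.

The terminal conditions of [7], imposed against all earlier vehicles and met as early as possible, have this form. For example, $H=0$ for movements that cannot collide. For a lateral conflict, $H$ is the time that the later vehicle spends in the merging zone.

**Assumption 1.** The turning headways differ: $h_L\ne h_R$.

**Remark 1.** Keeping a distance $\delta$ at speed $v$ requires a headway $\delta/v$. With $\delta=10$ m and the entry speeds of 8 and 6 m/s from [7] held through the turns, $h_L=1.25$ s and $h_R\approx1.67$ s. In [7], the spacing of vehicles making the same movement is set by the exit speed. Assumption 1 therefore concerns the case where spacing is also enforced within the turn, or where exit speeds depend on the turn.

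We take $h_L>h_R$ throughout. For the other case, reflect the construction below.

**Assumption 2.** Each road takes a fixed time $\tau\ge0$ and preserves order. Queues have unlimited storage. All intersections use the same $T$ and $H$, and the same fixed rule for ordering simultaneous arrivals.

A trip starts by joining the queue at its first intersection. Let $N(t)$ be the number of unfinished trips. We call the network *stable* if $\sup_t \mathbb E N(t)<\infty$ from an empty start. The *flow* at an intersection is the mean number of crossings per unit time that the demand requires there.

### B. The Street Grid and the Routes

Place intersections at the points $(x,y)\in\mathbb Z^2$, with one-way streets running east and north. For even $n$ and $K\ge1$, identify points that differ by $(K,K)$ or by $(n/2,-n/2)$. The resulting torus $G(n,K)$ has $nK$ intersections. They form $n$ *diagonals*, indexed by $x-y$ modulo $n$.

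Set $q=n^2$. A *lap* is a left turn followed by a right turn at the next intersection. A *stage* is one straight eastbound crossing followed by $q$ laps. Every trip consists of $nP$ consecutive stages, where the integer $P$ is chosen later. A trip is thus a staircase with

$$\ell=nP(2q+1)$$

crossings. Every road increases $x+y$ by one modulo $2K$. Hence, if $2K>\ell$, every trip is a shortest path and visits no intersection twice.

Each intersection originates trips at rate $\lambda$, so its left-turn flow is $\lambda nPq$. Fix $\gamma>1$ and choose $\lambda$ so that

$$
\lambda nPq=\frac{\gamma}{n\,h_L}. \tag{2}
$$

Each left-turn lane is then asked to carry a fraction $\gamma/n$ of its capacity. The total flow at each intersection is $\lambda\ell\le 3\gamma/(nh_L)$.

## III. Growth of a Cluster under Steady Demand

In this section $K=1$, so the intersections form a ring indexed modulo $n$. The total arrival rate is $\Lambda=n\lambda$, and (2) becomes

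$$
\Lambda q h_L=\frac{\gamma}{nP}. \tag{3}
$$

We unroll all routes onto one infinite path with stages $j\in\mathbb Z$. Stage $j$ begins with a straight crossing $S_j$ at intersection $j$. Each of its laps turns left at $j+1$ and right at $j$. A trip from intersection $a$ may be assigned any first stage congruent to $a$ modulo $n$. There is no overtaking on the unrolled path.

The proof uses imaginary *markers* that follow this path. A marker joins each queue and leaves as soon as all vehicles ahead of it have left. It delays nobody. An *item* is a vehicle or a marker.

Since $\gamma>1$, we can fix $\beta>0$ and $\theta\in(0,1)$ with

$$
\beta/\gamma<\theta<1-e^{-\beta}. \tag{4}
$$

The letter $C$ denotes positive constants that depend only on $T,H,\tau,\gamma,\beta,\theta$. Its value may change from line to line. It never depends on $P$ or $n$.

### A. Properties of the Queues

Let $w_A(t)$ be the time from $t$ until all vehicles then at intersection $A$ have left.

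**Lemma 1.**

*(a) An intersection releases at most $C(1+x)$ vehicles in an interval of length $x$. Hence a road holds at most $C$ vehicles, and $A$ holds at most $C(1+w_A(t))$.*

*(b) If $A$ holds $N_R$ right-turning vehicles and $N_O$ others, then $w_A\le c+h_RN_R+2cN_O$.*

*(c) Suppose that $w_A\le W$ up to time $b$, and that $N_O\le z$ throughout $[a,b]$. Then $w_A(t)\le C(z+1)$ for $a+CW\le t\le b$.*

*Proof.* Part (a) holds because there are finitely many movements and each has a positive headway.

For (b), start from the last vehicle present at time $t$ and trace the maximizing terms of (1) backward. This gives a chain of vehicles now present, the first of which leaves by $t+c$. A link between two right-turning vehicles contributes $h_R$. Any other link contributes at most $c$, and there are at most $2N_O$ such links.

For (c), put $\alpha=h_R/h_L<1$. Take $t\in[a,b]$ with $w_A(t)>0$, and let $u$ be the arrival time of the oldest vehicle present. Right-turning vehicles come directly from a left turn at $A+1$, so they arrive at least $h_L$ apart. By (b),

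$$w_A(t)\le\alpha(t-u)+2c(z+1).$$

Suppose that $w_A(t)>4c(z+1)/(1-\alpha)$. Then

$$w_A(u)\ge t-u\ge g\,w_A(t),\qquad g=\frac{1+\alpha}{2\alpha}>1.$$

Repeat the argument from $u$, and continue until a time before $a$ is reached. Each backward step is at least $g$ times as long as the previous one, and none is longer than $W$. Hence $t-a\le Wg/(g-1)$, which proves (c). ∎

**Lemma 2.** *Suppose that, when item $v$ completes $S_j$, item $u$ has completed $S_j$ and exactly $d<q$ laps of stage $j$. Suppose that both continue to stage $j+1$, and number their visits to intersection $j+1$ from $S_j$ onward. For $1\le r\le q-d$, visit $r$ of $v$ lies between visits $d+r$ and $d+r+1$ of $u$ in queue order.*

*Proof.* Both items circulate on the loop from $j$ to $j+1$ and back. Initially, $u$ is ahead of $v$ on this loop by less than one circuit. Both roads and both queues preserve order, so their visits alternate. The alternation continues up to visit $q+1$ of $u$, which is $S_{j+1}$. ∎

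### B. Decomposition into Epochs

**Definition 1.** A demand on an initially empty ring is *$s$-steady* if:

1. By time $s$, exactly $\lceil\Lambda s\rceil$ trips have started, all at intersection $0$, and none has completed a crossing. These trips form the *burst*.
2. For every origin and every $t\ge s$, the number of trips starting in $(s,t]$ differs from $\lambda(t-s)$ by at most $\lambda t/n^2$.

Assign first stage $0$ to the burst. At time $s$, place marker $-1$ at the exit of $S_0$. We now define times $t_0,t_1,\dots$ recursively, and call $(t_j,t_{j+1}]$ *epoch $j$*.

- A vehicle is a *stray* if it starts in $(s,t_0]$, or if it starts in epoch $j$ at one of the intersections $j+1,j+2,j+3$.
- Every other vehicle starting in epoch $j$ is *regular*. It is assigned a first stage in $[j-n+4,\,j]$.
- The *$j$-settled* vehicles are the burst and the regular vehicles of epochs $i<j-P$.
- The time $t_j$ is the first time by which marker $j-1$ has completed $S_j$ and every $j$-settled vehicle has completed $S_j$ or ended its trip.
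- At time $t_j$, marker $j$ is placed at the exit of $S_j$, behind everything that has already left.

On the unrolled path, marker $j$ is behind marker $j-1$ and behind all remaining $j$-settled vehicles. It is ahead of all regular vehicles of epoch $j$.

### C. Analysis of One Epoch

The next result shows that the settled vehicles stay within $O(n)$ laps of one another, while a stage has $n^2$ laps. They therefore make almost all of their left turns at one intersection at a time.

**Theorem 1.** *Let Assumptions 1 and 2 and (2) hold. Choose $P$, then $n$, then $s$ sufficiently large. Every $s$-steady demand on $G(n,1)$ gives $N(t)\ge\theta\Lambda t/2$ for all $t\ge t_0$.*

*Proof.* For constants $C_1$ and $C_2\ge1$ specified below, define

$$D_0=0,\qquad D_{a+1}=(1+C_2/n)D_a+C_2,\qquad D=D_{nP}.$$

Then $D\le ne^{C_2P}$, so $D=o(q)$ as $n\to\infty$. We prove the following statements by induction on $j$.

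**(A)** For $0\le i<j$,
$$\frac{\beta}{nP}\le\frac{t_{i+1}-t_i}{t_i}\le\frac{C_1}{nP}.$$

**(B)** For $\max\{-1,j-nP\}\le i\le j$, marker $i$ has completed at most $D_{j-i}$ laps of stage $j$ when marker $j$ is placed.

For $j=0$, marker $-1$ can return to intersection $0$ only behind the entire burst. It has therefore completed at most one lap, and (B) holds. Also $t_0-s\le c\lceil\Lambda s\rceil$.

Assume (A) and (B) for $j$, and put $M=\Lambda t_j$. We take $s$ so large that $M\ge n$. By (3),

$$qh_LM=\frac{\gamma t_j}{nP}. \tag{5}$$

Let $t'$ be the time at which marker $j$ completes $S_{j+1}$. At most $2M$ trips start by time $3t_j/2$. Until then, each crossing together with its road takes at most $CM$. Thus $t'-t_j\le CqM$, and we fix $C_1$ so that

$$t'-t_j\le\frac{C_1t_j}{2nP}.$$

Set $\bar t=(1+C_1/(nP))t_j$. From now on, constants $C$ may depend on $C_1$, but not on $C_2$.

Call marker $\max\{-1,j-nP\}$ the *front marker*. A trip has $nP$ stages, so every $j$-settled vehicle whose trip contains stage $j$ is behind this marker. Let $t^*$ be the earlier of $\bar t$ and the time at which the front marker completes $q/2$ laps of stage $j+1$. During $[t_j,t^*]$, all remaining $j$-settled vehicles are in stages $j$ and $j+1$.

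*Step 1: Vehicle counts and short queues.* Consider the vehicles that start by time $\bar t$ and are not $j$-settled. By (A) and Definition 1, they are covered by three groups:

- at most $CM/n$ vehicles that start in $(s,t_0]$;
- at most $4\lambda(t_{i+1}-t_i)$ strays in each epoch $i<j$, and so at most $4M/n$ in all;
- at most $CM/n$ vehicles that start after $t_{\max\{0,j-P\}}$.

Their total number is at most $CM/n$. Lemma 1(b) now gives

$$
w_A(t)\le CM/n\qquad\text{for } A\notin\{j,j+1,j+2\},\quad t_j\le t\le t^*. \tag{6}
$$

After $t_j$, the $j$-settled vehicles use intersection $j$ only for right turns. After $t'$, the same holds at $j+1$. By Lemma 1(c),

$$
w_j(t)\le CM/n\qquad\text{for } t_j+CM\le t\le t^*, \tag{7}
$$

$$
w_{j+1}(t)\le CM/n\qquad\text{for } t'+CM\le t\le t^*. \tag{8}
$$

Call a $j$-settled vehicle a *survivor* if its trip contains stage $j+1$, and let $m$ be the number of survivors. If $j\le n(P-2)$, every $j$-settled vehicle is a survivor. Otherwise, every $j$-settled vehicle that started after $t_{j-n(P-2)}$ is a survivor. In either case, (A) and (4) give

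$$
m\ge\big(1-e^{-\beta(1-2/P)}-o(1)\big)M\ge\theta M \tag{9}
$$

for $P$ and then $n$ large.

*Step 2: The cluster moves slowly.* At $t_j$, every survivor has completed at most $D$ laps of stage $j$. Let $1\le r\le q-D-1$. By Lemma 2, every survivor turns left at $j+1$ between visits $r$ and $r+1$ of marker $j$. These two visits therefore end at least $h_L(m-1)$ apart. By (4), (5) and (9),

$$
t'-t_j\ge(q-D-1)h_L(m-1)\ge\frac{\beta t_j}{nP}. \tag{10}
$$

*Step 3: The cluster spreads little when it changes stage.* Write $v$ for marker $j$, and $u$ for a marker $i\le j$ covered by (B). Let $d\le D_{j-i}$ be its initial lap count. We count visits by survivors to intersection $j+1$, considering only visits that begin by $t^*$.

If $i<j$, Lemma 2 places the crossing $S_{j+1}$ of $u$ after visit $q-d$ of $v$. This is also true if $u=v$. By Step 2, that visit ends after $t_j+qM/C$, so (7) applies from then on.

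First, between two consecutive visits of $v$ numbered from $q-d$ to $q+1$, there are **at most** $m+CM/n$ survivor visits. While $v$ is in the queue, each survivor can join behind it at most once. The marker is then away for at most $CM/n$ by (7). By Lemma 1(a), at most $CM/n$ further survivor visits begin during this absence.

Second, between two consecutive visits of $u$ in stage $j+1$, there are **at least** $m-CM/n$ survivor visits. To see this, consider the moment at which $u$ joins the queue. Each survivor is either ahead of $u$ in the queue or already on a round trip to $j$ or $j+2$.

- If its current or next round trip is to $j+2$, it travels ahead of $u$ and returns before $u$ does.
- If that round trip is to $j$, it returns before $u$ unless it is still on the round trip when $u$ returns. By (7) and Lemma 1(a), there are at most $CM/n$ such exceptions.

Visits $q-d$ to $q+1$ of $v$ enclose $d+1$ gaps. Comparing the two counts, the number of laps of stage $j+1$ whose right turn $u$ makes ahead of the last of these visits is at most

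$$(d+1)\frac{m+CM/n}{m-CM/n}\le(d+1)(1+C/n).$$

At most one further visit of $u$ begins before $t'$. Moreover, the second count and Lemma 1(a) show that consecutive visits of $u$ begin at least $M/C$ apart. Hence, by any time $t\le t^*$, marker $i$ has completed at most

$$
(1+C/n)D_{j-i}+C+C\,\frac{(t-t')^+}{M} \tag{11}
$$

laps of stage $j+1$.

Apply (11) to the front marker. Since $D=o(q)$, that marker cannot complete $q/2$ laps before $t'+qM/C$. The same lower bound holds for $\bar t$, by its definition. Therefore

$$
t^*\ge t'+qM/C. \tag{12}
$$

*Step 4: The next group joins the cluster.* We claim that

$$
t'\le t_{j+1}\le t'+CM. \tag{13}
$$

By time $t'$, all $j$-settled vehicles have completed $S_{j+1}$ or left the network. It remains to consider a regular vehicle $y$ of epoch $i=j-P$, when $i\ge0$.

We first show that $y$ has come close to the cluster. Let $\sigma_e$ be its stage at time $t_e$. Estimate (6) has already been established throughout each earlier epoch $e$. During that epoch, any stage with index in $[e-n+3,e-2]$ takes at most

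$$Cq\Lambda t_e/n\le Ct_e/(n^2P).$$

The epoch lasts at least $\beta t_e/(nP)$. Thus, as long as $\sigma_e\ge e-n+3$,

$$\sigma_{e+1}\ge\min\{\sigma_e+n/C,\ e-1\}.$$

The condition holds at $e=i+1$ by our choice of first stage, and the displayed inequality preserves it. Since $C$ does not depend on $P$, taking $P\ge2C+1$ and $n$ large gives $\sigma_j\ge j-2$.

From time $t_j$, vehicle $y$ therefore needs at most $4q+3$ crossings to complete $S_j$. They take place at intersections $j-2$, $j-1$ and $j$. By (6) and (7), it completes them by

$$t_j+CM+CqM/n\le t_j+CnM.$$

If $y$ is ahead of marker $j$, it completes $S_{j+1}$ by $t'$. Otherwise, Step 2 shows that the marker has made at most $Cn$ laps when $y$ completes $S_j$. By Lemma 2, at time $t'$ vehicle $y$ has at most $Cn$ crossings left up to and including $S_{j+1}$. These take place at $j$ and $j+1$. By (7) and (8), they are completed by

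$$t'+CM+Cn\cdot CM/n\le t'+CM.$$

By (12), all these times precede $t^*$ when $n$ is large. The estimates used are therefore valid, and (13) follows.

*Step 5: Completing the induction.* We have $t'\le t_{j+1}<t^*\le\bar t$. Together with (10), this proves (A) for $j+1$. Substituting (13) into (11) proves (B) for $j+1$, with a constant $C_2$ independent of $P$, $n$, $s$ and $j$.

Finally, (A) implies $t_j\to\infty$. All survivors remain in the network throughout epoch $j$, so during that epoch $N(t)\ge\theta\Lambda t_j\ge\theta\Lambda t/2$. ∎

## IV. Network Capacity

### A. Instability

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\gamma>1$. There is $P$ such that the following statements hold on $G(n,K)$ for every sufficiently large even $n$ and every $K\ge1$, with $\lambda$ given by (2).*

*(i) Give the $n$ diagonals independent Poisson processes of rate $\lambda$. At each event, start one trip from every intersection of that diagonal. From an empty network, $N(t)\to\infty$ almost surely, and $N(t)$ grows linearly with positive probability.*

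*(ii) Let every intersection start one trip at each positive multiple of $1/\lambda$. At time zero, add $b$ trips at every intersection of one diagonal. If $b$ is sufficiently large, then $N(t)$ grows linearly.*

*For $K=1$, the origins in (i) are mutually independent. For $2K>\ell$, every trip is a shortest path.*

*Proof.* Translation by $(1,1)$ preserves the network, the demand and the crossing rule. Every intersection on diagonal $j$ therefore has the same history as intersection $j$ of $G(n,1)$. It suffices to take $K=1$.

For (ii), label the chosen intersection $0$ and shift the clock so that the extra trips start at $s=b/\Lambda$. For large $b$, the demand is $s$-steady, and Theorem 1 applies.

For (i), the strong law of large numbers shows that condition 2 of Definition 1 holds with probability tending to one as $s\to\infty$. Fix a large $s$. Condition 1 has positive probability, since the whole burst may arrive in an interval shorter than every free traversal time. The two conditions are independent. Theorem 1 thus gives linear growth with positive probability.

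Now suppose that $N\le k$ at some stopping time. If no trips start, the network empties and all separations expire within a time bounded in terms of $k$. A shifted $s$-steady demand may then follow. Hence the conditional probability of the event $\{N(t)\to\infty\}$ is at least some $p_k>0$.

By Lévy's zero–one law, this conditional probability converges almost surely to the indicator of the event. If $N(t)$ does not tend to infinity, then for some $k$ it is at most $k$ at arbitrarily late times. The conditional probability then cannot tend to zero. This outcome therefore has probability zero. ∎

### B. Matching Stability Bounds

The next result shows that the order $1/n$ cannot be lowered, and that the same streets can carry much more traffic.

**Theorem 3.** *Let Assumption 2 hold.*

*(i) Any finite network governed by (1), with independent Poisson demand on finitely many fixed routes, is stable if the sum of the flows over all intersections is below $1/c$.*

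*(ii) On $G(n,K)$, suppose that trips may wait at their origins and cross according to a timetable. Then Poisson demand of the form in Theorem 2(i) can be served stably whenever the flow per intersection satisfies $\lambda\ell<1/(c+\tau)$.*

*Proof.* For (i), let $U(t)\ge N(t)$ be the number of crossings still required by all unfinished trips. If some intersection is occupied, a crossing is completed within time $c$. If none is occupied, Lemma 1(a) bounds $U$ by a constant $U_0$ that depends on the network.

Let $X[u,t]$ count the crossings required by trips starting in $[u,t]$. Looking back to the last time at which all intersections were empty gives

$$U(t)\le U_0+1+\sup_{u\le t}\Big\{X[u,t]-\frac{t-u}{c}\Big\}.$$

The process $X$ is compound Poisson, with bounded jumps and mean rate below $1/c$. The supremum is the workload of a stable single-server queue, so its mean is bounded.

For (ii), release one waiting trip from every nonempty origin at each multiple of $\ell(c+\tau)$. Let each trip complete its $r$th crossing exactly $r(c+\tau)$ after release. The routes are translates of one another, so trips released together use distinct intersections at each step. All traversal times and separations are respected. Each origin is a queue with one departure opportunity per period, and it is stable when $\lambda\ell(c+\tau)<1$. ∎

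Under Assumption 1, the largest per-intersection flow that guarantees stability for all FIFO networks of $n$ intersections is therefore $\Theta(1/n)$. For odd $n$, add an unused intersection to the example.

### C. Consequence for FIFO Queueing Networks

Take $\tau=0$ and $H(m',m)=T(m)$. Then (1) describes an ordinary FIFO single server with deterministic service times. Its *load* is the service time demanded per unit time.

**Corollary 1.** *For every $\kappa>1$ and every sufficiently large $n$, there is a FIFO network of $n$ stations, with independent Poisson arrivals, fixed routes and service times in $\{1,\kappa\}$, such that every load is below $2/n$ and $N(t)\to\infty$ almost surely. Every such network with all loads below $1/n$ is stable.*

*Proof.* Set $h_L=\kappa$ and $h_R=h_S=1$. By (2), each load on $G(n,1)$ equals

$$\frac{\gamma}{n}\left(1+\frac{1+1/q}{\kappa}\right).$$

Choose $1<\gamma<2\kappa/(\kappa+1)$ and apply Theorem 2. For odd $n$, use $n-1$ stations.

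For the stability claim, repeat the proof of Theorem 3(i) with remaining service time in place of remaining crossings. It is processed at rate at least one whenever the network is occupied, and it arrives at a mean rate below one. ∎

For $\kappa=1$, the queueing process is positive recurrent whenever every load is below one [8]. Corollary 1 shows that no fixed tolerance around equal service times preserves any load guarantee independent of $n$.

## V. Conclusions and Future Work

Spare capacity at each FIFO intersection does not ensure that a network of them is stable. Any difference between the turning headways can gather a fixed fraction of all vehicles into one moving cluster. A network of $n$ intersections can then fail at a combined flow comparable to the capacity of a single one, and this is the worst possible order. Storage is unlimited in the model, so the failure does not involve queues blocking upstream roads.

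These are worst-case asymptotic results. The trips have order $n^3$ crossings, and we have not estimated how large $n$ must be or how long a cluster takes to form under Poisson demand. The shortest-route version uses synchronized origins on a torus. It remains open whether the same collapse occurs with both independent origins and shortest routes, and whether unequal separations between different movements can cause it when all headways are equal.
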